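\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title[Optimal stability exponents]{On the optimal stability exponents of Lipschitz continuous control problems with bounded actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Q^L$ be the value function of a discounted optimal control problem with $L$-Lipschitz controls. Cho and Kim proved that $Q^{L+\ell}-Q^L\le C\ell/(L+\ell)$ if the data are bounded and Lipschitz and the discount exceeds the Lipschitz constant of the dynamics. We assume in addition that the actions are confined to a compact convex subset of $\R^m$, and determine the worst-case size of this increment, up to logarithmic factors, for all $L\ge2$ and $0<\ell\le L$. The answer depends on $m$. For fixed $\ell$ it is $L^{-1-1/(2m)}$ if $m\ge2$ and $L^{-4/3}$ if $m=1$, while the estimate of Cho and Kim is attained for $\ell\le L^{-1/m}$. The upper bounds hold in every state dimension, and the matching examples have three state variables.
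\end{abstract}

\maketitle

\section{Introduction}
In continuous time, the initial value of a measurable control has no effect on the reward, so the usual $Q$-function of reinforcement learning does not depend on the action. Kim, Shin and Yang~\cite{KSY} removed this degeneracy by admitting only $L$-Lipschitz controls, a restriction that had been used earlier for differential games~\cite{BEJ}. The resulting value function $Q^L(x,a)$ solves a Hamilton--Jacobi--Bellman equation, on which their $Q$-learning algorithm is based. Since $L$ is chosen by the user, one would like to know how sensitive $Q^L$ is to this choice. Cho and Kim~\cite[Lemma~3.2]{CK} proved that
\begin{equation}\label{eq:CK}
0\le Q^{L+\ell}-Q^L\le \frac{C\ell}{L+\ell},
\end{equation}
and measured the increments $Q^{L+10}-Q^L$ on benchmark problems. They also studied the convergence of $Q^L$ to the unconstrained value. Convergence rates for a related total variation penalty are given in~\cite{CGPT}. We know of no earlier improvement of \eqref{eq:CK}. There is reason to expect one, because $Q^L$ is bounded while the right-hand side is not summable along $L=\ell,2\ell,\dots$.

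This paper determines how far \eqref{eq:CK} can be improved. We keep the assumptions of~\cite[Lemma~3.2]{CK} and confine the actions to a compact convex subset of $\R^m$. Without a restriction on the actions no uniform improvement is possible, see Remark~\ref{rem:unbounded}. For $L\ge2$ and $0<\ell\le L$, set
\begin{equation}\label{eq:omega}
\omega_m(L,\ell):=
\begin{cases}
\displaystyle\min\Big\{\frac{\ell}{L},\ \frac{\ell^{2/3}}{L^{4/3}}+\frac{\ell}{L^{3/2}}\Big\}&\text{if } m=1,\\[3mm]
\displaystyle\min\Big\{\frac{\ell}{L},\ \frac{\sqrt\ell}{L}\Big(\frac{1+\ell}{L}\Big)^{\frac1{2m}}\Big\}&\text{if } m\ge2.
\end{cases}
\end{equation}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that
\[
\frac{c\,\omega_m(L,\ell)}{\log(2+\ell)}\ \le\ \sup\big(Q^{L+\ell}-Q^L\big)\ \le\ C\,\omega_m(L,\ell)\,(\log L)^{m+4}.
\]
The supremum is over initial states, initial actions in the action set, and problems with a fixed state dimension $n\ge3$ and fixed, sufficiently large bounds on the data. For fixed $\ell$, the optimal decay exponent is therefore
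\begin{equation}\label{eq:theta}
\theta_1=\frac43,\qquad \theta_m=1+\frac1{2m}\quad\text{for } m\ge2.
\end{equation}
Corollary~\ref{cor:single} shows that it cannot be increased even for a single problem and a single initial condition.

For the upper bound, we slow a given control down and recover the lost time by cutting out arcs that nearly close up. The dimension $m$ enters through the time one must wait for such arcs. Their effect on the state is cancelled by spending more time on other arcs. This uses two tools from discrepancy theory: the pigeonhole argument for partial colorings, as in Beck~\cite{Beck}, and a rounding theorem of B\'ar\'any and Grinberg~\cite{BG}. For the lower bound, we force the control to run back and forth, on schedule, along a long curve that has no cheap shortcuts. The curves are adapted from Osgood's arc of positive area~\cite{Osgood}. The estimate for shortcuts follows the idea behind Whitney's function that is not constant on a connected set of critical points~\cite{Whitney}.

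\subsection*{Organization of paper}
Section~\ref{sec:pre} contains the assumptions. The upper bound is proved in Section~\ref{sec:upper}, and the examples are constructed in Section~\ref{sec:lower}. Section~\ref{sec:disc} discusses a consequence and what remains open. The rounding lemma is proved in the Appendix.

\subsection*{Notations}
\begin{itemize}
\item $|\cdot|$ denotes the Euclidean norm and also Lebesgue measure on $\R$. The closed unit ball of $\R^m$ is $B$.
\item $C$ and $c$ are positive constants that may change from line to line. In Section~\ref{sec:upper} they depend only on $n$, $m$ and the constants in Assumption~\ref{ass:lip}. In Section~\ref{sec:lower} they depend only on $m$ and $\gamma$, unless stated otherwise.
\item $X\asymp Y$ means $cY\le X\le CY$.
\end{itemize}

\section{Setup and Preliminaries}\label{sec:pre}
Let $f:\R^n\times\R^m\to\R^n$, $r:\R^n\times\R^m\to\R$ and $\gamma>0$. For a control $a(\cdot)$, let $x(\cdot)$ solve $x'(t)=f(x(t),a(t))$ with $x(0)=x$, and put
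\[
J(x,a(\cdot)):=\int_0^\infty e^{-\gamma t}r(x(t),a(t))\dd t .
\]
With $\mathcal A^L$ the set of $L$-Lipschitz maps from $[0,\infty)$ to $\R^m$, the value function is
\[
Q^L(x,a):=\sup\{J(x,a(\cdot)) : a(\cdot)\in\mathcal A^L,\ a(0)=a\}.
\]
It is nondecreasing in $L$. Under the next assumption it is the viscosity solution of
\[
\gamma Q^L-D_xQ^L\cdot f-L|D_aQ^L|-r=0,
\]
see~\cite{KSY}, but we shall work directly with controls.

\begin{assumption}\label{ass:lip}
The functions $f$ and $r$ are bounded by $K$ and are $K$-Lipschitz. Moreover, $\|f\|_{\mathrm{Lip}}\le\gamma_0<\gamma$.
\end{assumption}

\begin{assumption}\label{ass:clip}
There is a nonempty compact convex set $A\subset B$ such that $f(x,a)=f(x,\Pi a)$ and $r(x,a)=r(x,\Pi a)$, where $\Pi$ is the nearest point projection onto $A$.
\end{assumption}

The inclusion $A\subset B$ is a normalization. Assumption~\ref{ass:clip} covers actions that are clipped to a box. It also covers data that vanish for $|a|\ge1$, with $A=B$. Since $\Pi$ is $1$-Lipschitz, for $a\in A$ the supremum defining $Q^L(x,a)$ may be restricted to controls with values in $A$.

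\begin{remark}\label{rem:unbounded}
Under Assumption~\ref{ass:lip} alone, \eqref{eq:CK} is optimal for a simple reason. Given $L\ge2$, take $f=0$ and $r=\min\{1,(a_1-L)_+\}$. For $L'\ge L$,
\[
Q^{L'}(x,0)=e^{-\gamma L/L'}\int_0^\infty e^{-\gamma t}\min\{1,L't\}\dd t,
\]
and hence $Q^{L+\ell}(x,0)-Q^L(x,0)\ge c\ell/(L+\ell)$.
\end{remark}

From now on $L\ge2$ and $0<\ell\le L$. We use the parameters
\begin{equation}\label{eq:par}
\eps:=\frac1{L+\ell},\qquad \eta:=\frac{\ell}{L+\ell}\le\frac12,\qquad
\mu:=\begin{cases}\max\{\eta,(\eta\eps)^{1/3}\}&\text{if } m=1,\\ \max\{\eta,\eps\}^{1/m}&\text{if } m\ge2,\end{cases}
\end{equation}
for which
\begin{equation}\label{eq:omega2}
\omega_m(L,\ell)\asymp\min\{\eta,\sqrt{\mu\eta\eps}\}.
\end{equation}
In the \emph{fast time} $s=t/\eps$, the classes $\mathcal A^{L+\ell}$ and $\mathcal A^L$ consist of the $1$-Lipschitz and the $(1-\eta)$-Lipschitz paths, respectively.

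We need the following form of a theorem of B\'ar\'any and Grinberg~\cite{BG}.

\begin{lemma}\label{lem:BG}
Let $Z_1,Z_2,\ldots\subset\R^k$ have diameter at most $1$, and let $\bar z_j\in\conv Z_j$. Then there are $z_j\in Z_j$ such that $|\sum_{j\le N}(z_j-\bar z_j)|\le k$ for every $N$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Upper bounds for $Q^{L+\ell}-Q^L$}\label{sec:upper}
In this section Assumptions~\ref{ass:lip} and~\ref{ass:clip} are in force. Fix $x\in\R^n$ and a control $a(\cdot)\in\mathcal A^{L+\ell}$ with values in $A$, and let $x(\cdot)$ be its trajectory. We look for a control in $\mathcal A^L$ with the same initial value and almost the same reward. Put $d=n+2$ and
\[
\alpha(s):=a(\eps s),\qquad F(s,b):=\frac{\big(1,\,f(x(\eps s),b),\,r(x(\eps s),b)\big)}{1+2K}\in\R^d,\qquad \Phi(s):=F(s,\alpha(s)).
\]
Then $\alpha$ is $1$-Lipschitz, $|F|\le1$, and
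\begin{equation}\label{eq:Flip}
|F(s,b)-F(s',b')|\le C(\eps|s-s'|+|b-b'|).
\end{equation}

\subsection{Editing a control}

\begin{definition}
Let $W\subset[0,\infty)$ be a compact interval. An \emph{edit} in $W$ consists of an open interval $I\subset W$, a measurable function $\xi:W\to\{-1,0,1\}$ and a Lipschitz path $\beta:W\to A$ such that
\[
|\beta'|\le1+\xi\ \text{ a.e.},\qquad \xi=0\ \text{ a.e. on } W\setminus I,\qquad \beta=\alpha\ \text{ on } W\setminus I.
\]
Its \emph{vector} and its \emph{cost} are
\[
v:=\int_W\xi\,\Phi\dd s,\qquad \kappa:=\eps|I|^2+\int_W(1+\xi)|\beta-\alpha|\dd s .
\]
The \emph{trivial edit} has $I=\emptyset$, so that $v=0$ and $\kappa=0$.
\end{definition}

The times with $\xi=-1$ will be deleted, and those with $\xi=1$ will be played at half speed. The whole path will then be slowed down by the factor $1-\eta$. This last step adds about $\eta\int_W\Phi$ to the integral of $F$, which the vector $v$ should cancel.

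\begin{lemma}\label{lem:compare}
Let $0<T\le1/\eps$, $\Theta\ge\eta T$ and $W_j=[(j-1)T,jT]$ for $j\ge1$. Suppose that each $W_j$ carries an edit with vector $v_j$ and cost $\kappa_j$, and that
\begin{equation}\label{eq:partial}
\bigg|\sum_{j\le k}\Big(v_j+\eta\int_{W_j}\Phi\Big)\bigg|+\sum_{j\le k}\kappa_j\le\Theta(1+\eps kT)\qquad\text{for all } k .
\end{equation}
Then $J(x,a(\cdot))\le Q^L(x,a(0))+C\eps\Theta$.
\end{lemma}

\begin{proof}
Let $I_j$ be the intervals of the edits, and concatenate the edits to functions $\xi,\beta$ on $[0,\infty)$. Define
\[
S(s):=\frac1{1-\eta}\int_0^s(1+\xi),\qquad G(s):=\int_0^s(S'-1)\Phi=\frac1{1-\eta}\int_0^s(\xi+\eta)\Phi .
\]
We have $0\le S'\le4$. The first coordinate of $\Phi$ is constant, so $|S(s)-s|\le C|G(s)|$.

Let $s\in W_k$. We compare $G(s)$ with $G(kT)$ if $s$ lies to the right of $I_k$, and with $G((k-1)T)$ otherwise. By \eqref{eq:partial}, $\eta T\le\Theta$ and $\eps T\le1$, this gives
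\[
|G(s)|\le C\Theta(1+\eps s)+C|I_k|\mathbf 1_{I_k}(s).
\]
Using the bound on the costs in \eqref{eq:partial}, we obtain
\begin{equation}\label{eq:G}
\eps\int_0^s|G|+\int_0^sS'|\beta-\alpha|\le C\Theta(1+\eps s)^2 .
\end{equation}

Since $|\beta'|\le(1-\eta)S'$, there is a $(1-\eta)$-Lipschitz path $\hat\beta$ on $[0,\infty)$ with $\hat\beta\circ S=\beta$. (If $S$ is bounded, continue $\hat\beta$ by a constant.) Thus $b(t):=\hat\beta(t/\eps)$ belongs to $\mathcal A^L$, and $b(0)=a(0)$. Put
\[
\mathcal E(s):=\int_0^s\big(F(u,\hat\beta(u))-\Phi(u)\big)\dd u .
\]
A change of variables gives $\int_0^{S(s)}F(u,\hat\beta(u))\dd u=\int_0^sS'(u)F(S(u),\beta(u))\dd u$. Hence, by \eqref{eq:Flip} and \eqref{eq:G},
\begin{align*}
|\mathcal E(s)|&\le|S(s)-s|+|G(s)|+C\int_0^sS'(u)\big(\eps|S(u)-u|+|\beta(u)-\alpha(u)|\big)\dd u\\
&\le C|G(s)|+C\Theta(1+\eps s)^2 .
\end{align*}
By \eqref{eq:G} again, $z(t):=\eps|\mathcal E(t/\eps)|$ satisfies $\int_0^tz\le C\eps\Theta(1+t)^3$. Therefore $\int_0^\infty e^{-\gamma t}z\dd t\le C\eps\Theta$.

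Let $y(\cdot)$ be the trajectory of $b(\cdot)$ from $x$. Then $|y(t)-x(t)|\le2Kt$ and
\[
|y(t)-x(t)|\le Cz(t)+\gamma_0\int_0^t|y(u)-x(u)|\dd u .
\]
Integrating against $e^{-\gamma t}$ yields $(1-\gamma_0/\gamma)\int_0^\infty e^{-\gamma t}|y(t)-x(t)|\dd t\le C\eps\Theta$. Finally, an integration by parts in the last coordinate of $\mathcal E$ gives
\[
|J(x,b(\cdot))-J(x,a(\cdot))|\le C\int_0^\infty e^{-\gamma t}\big(|y(t)-x(t)|+z(t)\big)\dd t\le C\eps\Theta. \qedhere
\]
\end{proof}

With trivial edits, $T=1/\eps$ and $\Theta=\eta/\eps$, the lemma gives back \eqref{eq:CK}.

\subsection{Construction of an edit}
We now choose
\[
\Delta:=\sqrt{\mu\eta/\eps},\qquad T:=\Delta/\eta,\qquad \lambda:=\log(1/\eps),\qquad R:=C_0\lambda^{2+m/2},
\]
where $C_0$ is a large constant, so that in particular $R\ge1$. If $\eps T\le1$, that is, if $\eta\ge\mu\eps$, then \eqref{eq:par} implies
\begin{equation}\label{eq:facts}
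\eps\le\mu\le1,\qquad \eta\le\mu^m,\qquad T\ge\eps^{-1/2},\qquad \sqrt\eps\,\Delta=\sqrt{\mu\eta},\qquad \eps\Delta T=\mu .
\end{equation}
The next lemma cancels $\eta\int_W\Phi$ in one prescribed direction, by an edit whose vector is small in every direction.

\begin{lemma}\label{lem:edit}
If $C_0$ is large enough, the following holds whenever $\eps T\le1$ and $\eta\le R^{-2}$. For every compact interval $W\subset[0,\infty)$ of length $T$ and every $p\in\R^d$ with $|p|\le1$, there is an edit in $W$ with
\[
|v|\le10\Delta,\qquad \kappa\le4\Delta,\qquad p\cdot\Big(v+\eta\int_W\Phi\Big)+\kappa\le R\mu .
\]
\end{lemma}

\begin{proof}
Let $g_0:=\eta\int_Wp\cdot\Phi$. If $g_0\le R\mu$, we take the trivial edit. Assume that $g_0>R\mu$.

\emph{Step 1: a set on which $p\cdot\Phi$ is large.} The mean of $p\cdot\Phi$ on $W$ is $h_0:=g_0/\Delta$, and $\sqrt\eps\le\mu/\Delta\le h_0\le1$ by \eqref{eq:facts}. We have
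\[
\frac{Th_0}2\le\int_{h_0/2}^1|\{s\in W:p\cdot\Phi(s)\ge h\}|\dd h,\qquad \int_{h_0/2}^1\frac{\mathrm{d}h}{h}\le2\lambda .
\]
Hence there is $h\in[h_0/2,1]$ such that $E:=\{s\in W:p\cdot\Phi(s)\ge h\}$ satisfies $|E|\ge cTh_0/(\lambda h)$. Set
\[
g:=\min\{2h\Delta,\max\{g_0,1\}\},\qquad \bar g:=\min\{g,1\},\qquad \tau:=\sqrt{\bar g/\eps}.
\]
Then $\mu\le g_0\le g\le2\Delta$ and $\tau\le\eps^{-1/2}\le T$. Up to finitely many points, $W$ is covered by at most $2T/\tau$ open subintervals of length $\tau$. One of them, $I$, satisfies
\begin{equation}\label{eq:EI}
|E\cap I|\ge\frac{c\,\tau g_0}{\lambda h\Delta}.
\end{equation}

\emph{Step 2: many arcs that nearly close up.} Let $M$ be the least integer with $2^M>(3\eps^{-3/2})^d$, so that $M\le C\lambda$. Put $\rho:=\sqrt{\bar g/M}\le1$ and $q:=4g/h\le8\Delta$. We claim that
\begin{equation}\label{eq:enough}
M(3/\rho)^m(\rho+q)\le|E\cap I| .
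\end{equation}
By \eqref{eq:EI}, the left side divided by the right side is at most $C\lambda^{2+m/2}X/g_0$, where $C$ is independent of $C_0$ and
\[
X:=\sqrt\eps\,\Delta\,\bar g^{-m/2}\big(h+g/\sqrt{\bar g}\big).
\]
If $g\ge1$, then
\[
X\le\sqrt{\mu\eta}\,(1+g)\le2\sqrt{\mu\eta}\max\{g_0,1\}\le2\max\{\sqrt\eta\,g_0,\mu\}.
\]
If $g<1$, then $\bar g=g=2h\Delta$ and
\[
X=\tfrac12\sqrt\eps\,g^{1-m/2}+\sqrt{\mu\eta}\,g^{(1-m)/2}.
\]
The second term is at most $\mu$, because $g\ge\mu$ and $\eta\le\mu^m$. For $m\ge2$ the first term is at most $\mu$, because $g\ge\mu$ and $\eps\le\mu^m$. For $m=1$ it is at most $\sqrt{\eps\Delta}=(\mu\eta\eps)^{1/4}\le\mu$, because $\eta\eps\le\mu^3$. In all cases $X\le2g_0/R$, so \eqref{eq:enough} holds when $C_0$ is large.

Let $N:=\lfloor(3/\rho)^m\rfloor$. By \eqref{eq:enough}, there are times $t_0<\dots<t_{MN}$ in $\bar I$ with $|E\cap[t_{k},t_{k+1}]|=\rho+q$ for each $k$. By comparison of volumes, any $N+1$ points of $B$ include two at distance at most $\rho$. We apply this to $\alpha(t_{(i-1)N}),\dots,\alpha(t_{iN})$ for $i=1,\dots,M$. It gives non-overlapping intervals $[s_i,s_i']\subset\bar I$, each longer than $\rho$, such that
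\[
|\alpha(s_i)-\alpha(s_i')|\le\rho\qquad\text{and}\qquad |E\cap J_i|\ge q,\quad\text{where } J_i:=[s_i+\rho,s_i'] .
\]

\emph{Step 3: deleting some arcs and slowing down others.} Let $V_i:=\int_{J_i}\Phi$. The $2^M$ subset sums of the $V_i$ lie in the ball of radius $\eps^{-1/2}$ in $\R^d$. By the choice of $M$, two of them are within distance $\eps$. Their difference gives $\sigma_1,\dots,\sigma_M\in\{-1,0,1\}$, not all zero, with
\[
\Big|\sum_i\sigma_iV_i\Big|\le\eps\le g .
\]
After changing all signs if necessary, $\sigma_j=1$ for some $j$. Choose $E_0\subset E\cap J_j$ with $|E_0|=q$, and define, almost everywhere,
\[
\xi:=\sum_i\sigma_i\mathbf 1_{J_i}-\mathbf 1_{E_0}.
\]
If $\sigma_i=-1$, let $\beta$ move linearly from $\alpha(s_i)$ to $\alpha(s_i')$ during $[s_i,s_i+\rho]$ and stay constant on $J_i$. Elsewhere let $\beta=\alpha$. This is an edit.

The function $(1+\xi)|\beta-\alpha|$ vanishes a.e. outside the intervals $[s_i,s_i+\rho]$, and it is at most $2(s-s_i)$ on them. Thus
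\[
\kappa\le\eps\tau^2+M\rho^2=2\bar g\le2g\le4\Delta .
\]
Next, $v=\sum_i\sigma_iV_i-\int_{E_0}\Phi$. Therefore $|v|\le g+q\le10\Delta$ and $p\cdot v\le g-hq=-3g$. It follows that $p\cdot v+g_0+\kappa\le0$.
\end{proof}

\subsection{The stability estimate}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:lip} and~\ref{ass:clip}, there is $C=C(n,m,K,\gamma,\gamma_0)$ such that
\[
0\le Q^{L+\ell}(x,a)-Q^L(x,a)\le C\,\omega_m(L,\ell)\,(\log L)^{m+4}
\]
for all $(x,a)\in\R^n\times A$, $L\ge2$ and $0<\ell\le L$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:small}
Q^{L+\ell}(x,a)-Q^L(x,a)\le CR\,\omega_m(L,\ell)\qquad\text{if }\eta\le R^{-2}.
\end{equation}
If $\eps T>1$, then $\omega_m(L,\ell)\asymp\eta$ by \eqref{eq:omega2}, and \eqref{eq:small} follows from \eqref{eq:CK}. Assume that $\eps T\le1$, and fix a control as at the beginning of this section with $a(0)=a$.

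Let $Z_j\subset\R^{d+1}$ be the set of pairs $(v+\eta\int_{W_j}\Phi,\ \kappa)$ that arise from edits in $W_j=[(j-1)T,jT]$ with $|v|\le10\Delta$ and $\kappa\le4\Delta$. Its diameter is at most $30\Delta$. The minimax theorem and Lemma~\ref{lem:edit} give
\[
\min_{(w,\kappa)\in\overline{\conv}\,Z_j}\big(|w|+\kappa\big)=\max_{|p|\le1}\ \min_{(w,\kappa)\in\overline{\conv}\,Z_j}\big(p\cdot w+\kappa\big)\le R\mu .
\]
Since costs are nonnegative, there is $\bar z_j\in\conv Z_j$ with $|\bar z_j|\le2R\mu$. By Lemma~\ref{lem:BG} and $\mu=\eps\Delta T$, we can choose $z_j\in Z_j$ such that
\[
\Big|\sum_{j\le k}z_j\Big|\le C\Delta+2kR\mu\le CR\Delta(1+\eps kT)\qquad\text{for all } k.
\]
The corresponding edits satisfy \eqref{eq:partial} with $\Theta=CR\Delta$. Lemma~\ref{lem:compare} now yields \eqref{eq:small}, because $\eps\Delta=\sqrt{\mu\eta\eps}\asymp\omega_m(L,\ell)$.

In general, divide $[L,L+\ell]$ into $N=\lceil C_0^2(\log2L)^{m+4}\rceil$ equal parts. Then \eqref{eq:small} applies to each part. By \eqref{eq:omega}, $\omega_m(L',\ell/N)\le N^{-1/2}\omega_m(L,\ell)$ for $L'\ge L$. The sum of the $N$ increments is therefore at most $C(\log L)^{2+m/2}\sqrt N\,\omega_m(L,\ell)$, as required.
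\end{proof}

\section{Optimality of the bounds}\label{sec:lower}

\subsection{Long curves in the action space}
In the following definition $C_*\ge1$ is a constant depending only on $m$, large enough for the constructions below.

\begin{definition}
Let $0<\delta,\rho\le1$. A \emph{$(\delta,\rho)$-track of length $\Lambda$} is a unit speed $C^{1,1}$ curve $\Gamma:[0,\Lambda]\to\R^m$, together with a $1$-Lipschitz function $H:\R^m\to\R$, with the following properties.
\begin{itemize}
\item[(T1)] $|\Gamma|\le C_*$, and $|\Gamma''|\le C_*/\delta$ a.e.
\item[(T2)] If $e:=|\Gamma(\theta)-\Gamma(\theta')|\le\rho/C_*$, then $|\theta-\theta'|\le C_*(e+e^2/\delta)$.
\item[(T3)] The interval $[0,\Lambda]$ splits into three consecutive intervals. On the first, $H\circ\Gamma$ increases from $-3$ to $-1$. On the second, which has length at least $\Lambda/C_*$, it stays in $[-1,1]$. On the third, it increases from $1$ to $3$.
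\end{itemize}
\end{definition}

For $m=1$, the segment $[-3,3]$ with $H(a)=a$ is a $(\delta,\rho)$-track of length $6$ for all $\delta$ and $\rho$.

\begin{lemma}\label{lem:tracks}
Let $m\ge2$, and let $j,k\ge0$ be integers.
\begin{itemize}
\item[(a)] There is a $(3^{-k}\rho,\rho)$-track with $\rho\asymp3^{-j}/(k+1)$ and length $\Lambda\asymp3^{k+jm}\rho$.
\item[(b)] There is a $(1,\rho)$-track with $\rho\asymp3^{-j}$ and length $\Lambda\asymp\rho^{1-m}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Following Osgood~\cite{Osgood}, we construct lattice paths $\Omega_i\subset[0,D_i]^2$ from $(0,0)$ to $(D_i,D_i)$, with $n_i$ unit edges. Let $\Omega_0$ have the vertices $(0,0),(1,0),(1,1)$. Given $\Omega_i$, arrange nine squares of side $D_i$ in a $3\times3$ array with gaps of width $w_i:=3^{\min\{i,k\}}$. Starting at the lower left corner, visit the left column upwards, the middle column downwards and the right column upwards. Cross each square from the entry corner to the opposite corner along a reflected copy of $\Omega_i$. Then pass to the facing corner of the next square along a segment of length $w_i$. This defines $\Omega_{i+1}$, and
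\[
D_{i+1}=3D_i+2w_i,\qquad n_{i+1}=9n_i+8w_i .
\]
Consequently $2\cdot9^i\le n_i\le\frac{10}3\,9^i$ and $D_i\ge3^i$ for all $i$, and $D_i\asymp(k+1)3^i$ for $i\ge k$.

We claim that any two vertices $P,P'$ of $\Omega_i$ satisfy
\begin{equation}\label{eq:lattice}
|P-P'|^2\ge\min\{n(P,P')/30,\ 9^k\},
\end{equation}
where $n(P,P')$ is the number of edges between them. This is clear for $\Omega_0$ and for straight segments. For the induction step, call the nine squares and the eight connecting segments \emph{pieces}. If $P$ and $P'$ lie in the same piece, there is nothing to prove. If they lie in consecutive pieces with common vertex $O$, then $(P-O)\cdot(P'-O)\le0$. Hence $|P-P'|^2\ge|P-O|^2+|O-P'|^2$, and \eqref{eq:lattice} follows because $t\mapsto\min\{t/30,9^k\}$ is subadditive. Pieces that are not consecutive are disjoint closed cells of a rectangular grid whose mesh widths are at least $w_i$. In this case $|P-P'|^2\ge w_i^2\ge\min\{n_{i+1}/30,9^k\}$. The claim follows.

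Now let $D:=D_{k+j}$. Order the points $z\in\{0,\dots,3^j-1\}^{m-2}$ so that consecutive points are lattice neighbors. For $m=2$ there is just one point. Traverse the copies $\Omega_{k+j}\times\{3^kz\}$ in this order, alternately forwards and backwards, joining them by segments of length $3^k$. The number of copies is odd, so the path starts in $\{a_1=0\}$ and ends in $\{a_1=D\}$. Prolong it parallel to the first axis so that it starts in $\{a_1=-D\}$ and ends in $\{a_1=2D\}$. The same three cases show that the whole path satisfies \eqref{eq:lattice}, since the mesh widths are now at least $3^k$. In particular, the path does not meet itself. Its length, with or without the two prolongations, is comparable to $9^k3^{jm}$.

Replace every corner by a quarter circle of radius $1/4$. This moves points by less than $1/4$ and changes lengths by a bounded factor. Consider two points of the rounded curve at distance $e$. If $e<1/2$, they come from the same edge or from consecutive edges. Only finitely many shapes can occur there, so the arc between the points has length at most $Ce$. If $1/2\le e\le3^k/10$, the nearest endpoints of the corresponding edges are at distance at most $e+3/2\le4e<3^k$. By \eqref{eq:lattice}, the arc then has length at most $Ce^2$.

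Finally, dilate the curve by $2/D$, translate it so that $a_1$ ranges over $[-3,3]$, and take $H(a)=a_1$. Then (T1)--(T3) hold with $\delta=1/D$ and $\rho=3^k/D$.

(b) Take a $(\rho,\rho)$-track $(u_1,\dots,u_{m-1})$ in $\R^{m-1}$ with $\rho\asymp3^{-j}$, length $\Lambda_1\asymp\rho^{2-m}$ and $H$ equal to the first coordinate. For $m=2$ we use the segment, and for $m\ge3$ we use (a) with $k=0$. For $0\le\theta\le\Lambda_1/\rho$, define
\[
\Gamma(\theta):=\big((4+u_1(\rho\theta))\cos\theta,\ (4+u_1(\rho\theta))\sin\theta,\ u_2(\rho\theta),\dots,u_{m-1}(\rho\theta)\big),
\]
and put $H(a):=\sqrt{a_1^2+a_2^2}-4$. Then $|\Gamma'|\asymp1$ and $|\Gamma''|\le C$. Suppose that $e=|\Gamma(\theta)-\Gamma(\theta')|\le c\rho$ with $c$ small. The map $a\mapsto(H(a),a_3,\dots,a_m)$ is $1$-Lipschitz, so (T2) for $u$ gives $\rho|\theta-\theta'|\le Ce\le\rho$. Since $|\theta-\theta'|\le1$ and $4+u_1\ge1$, the first two coordinates give $|\theta-\theta'|\le2e$. After parametrization by arc length, $\Gamma$ is the required track.
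\end{proof}

Given a track, we define the bounded Lipschitz functions
\[
\phi(a):=\min\{\dist(a,\Gamma),\rho\},\qquad \chi(a):=\min\{1,(3-2|H(a)|)_+\},\qquad \psi(a):=\max\{-3,\min\{H(a),3\}\}.
\]
We also put $U(\theta):=\int_0^\theta\chi(\Gamma)$ and $\Lambda_0:=U(\Lambda)$. By (T3), $\Lambda_0\asymp\Lambda$. A \emph{crossing} is a path in $\{|H|\le2\}$ that joins $\{H=-2\}$ and $\{H=2\}$, in either direction. The next lemma says that a slow crossing must either take longer than $\Gamma$, as measured by $\chi$, or stray from $\Gamma$.

\begin{lemma}\label{lem:shortcut}
There is $c_1>0$ such that every $(1-\eta)$-Lipschitz crossing $\beta$ with $\int\phi(\beta)\dd s\le c_1\rho^2$ satisfies
\[
\Lambda_0\le(1-\eta)\int\chi(\beta)\dd s+\frac C\delta\int\phi(\beta)\dd s .
\]
\end{lemma}

\begin{proof}
If $e=|\Gamma(\theta')-\Gamma(\theta)|\le\rho/C_*$, then
\begin{equation}\label{eq:whitney}
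\begin{gathered}
|\Gamma'(\theta')-\Gamma'(\theta)|\le Ce/\delta,\\
\big|U(\theta')-U(\theta)-\chi(\Gamma(\theta))\,\Gamma'(\theta)\cdot(\Gamma(\theta')-\Gamma(\theta))\big|\le Ce^2/\delta .
\end{gathered}
\end{equation}
Indeed, for $e\le\delta$ we have $|\theta-\theta'|\le Ce$ by (T2), and both bounds follow from (T1) and Taylor's formula. For $e>\delta$ the first bound is trivial, and the second follows from $e+|\theta-\theta'|\le Ce^2/\delta$.

We may assume that $\beta$ is defined on $[0,s_*]$ and starts in $\{H=-2\}$. The function $\varphi:=\phi\circ\beta$ is $1$-Lipschitz and at most $1$, and $s_*\ge4$. Hence
\begin{equation}\label{eq:maxphi}
\max\varphi^2\le2\int\varphi\le2c_1\rho^2 .
\end{equation}
For small $c_1$ we thus have $\varphi=\dist(\beta,\Gamma)\le\rho/(8C_*)$. Let $0<\nu\le\rho/(8C_*)$, and partition $[0,s_*]$ by
\[
s_0:=0,\qquad d_i:=\varphi(s_i)+\nu,\qquad s_{i+1}:=\min\{s_i+d_i,s_*\}.
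\]
For every step except the last, $d_i^2\le2\int_{s_i}^{s_{i+1}}(\varphi+\nu)$. Using \eqref{eq:maxphi} for the last step, we get
\begin{equation}\label{eq:di}
\sum_id_i^2\le C\int\varphi+o(1)\qquad\text{as }\nu\to0 .
\end{equation}

Let $P_i=\Gamma(\theta_i)$ be a point of $\Gamma$ nearest to $\beta_i:=\beta(s_i)$. Since $|H(P_i)|<3$, it is not an endpoint, and so $\beta_i-P_i$ is orthogonal to $\Gamma'(\theta_i)$. Therefore
\[
\Gamma'(\theta_i)\cdot(P_{i+1}-P_i)=\Gamma'(\theta_i)\cdot(\beta_{i+1}-\beta_i)+\big(\Gamma'(\theta_i)-\Gamma'(\theta_{i+1})\big)\cdot(P_{i+1}-\beta_{i+1}).
\]
Here $|P_{i+1}-\beta_{i+1}|\le2d_i$ and $|P_{i+1}-P_i|\le4d_i\le\rho/C_*$. By \eqref{eq:whitney} and the Lipschitz continuity of $\chi$,
\[
U(\theta_{i+1})-U(\theta_i)\le(1-\eta)\chi(P_i)(s_{i+1}-s_i)+\frac{Cd_i^2}\delta\le(1-\eta)\int_{s_i}^{s_{i+1}}\chi(\beta)+\frac{Cd_i^2}\delta .
\]
At the first of the points $P_i$ we have $H\le-3/2$, and at the last we have $H\ge3/2$. By (T3), the left sides sum to $\Lambda_0$. We conclude by \eqref{eq:di}.
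\end{proof}

\subsection{The cost of falling behind}
Given $\tau\ge\Lambda$, define a $1$-Lipschitz path $\alpha$ of period $4\tau$ as follows. On the \emph{rest interval} $[2i\tau,(2i+1)\tau]$ it equals $\Gamma(0)$ for even $i$ and $\Gamma(\Lambda)$ for odd $i$. Between two rest intervals it runs along $\Gamma$ at unit speed and then waits at the end.

\begin{lemma}\label{lem:window}
Suppose that $\tau\ge\Lambda$ and $\eps\tau^2\le C\rho^2$, and let $N\ge1$ be an integer. Let $\beta:[0,8N\tau]\to\R^m$ be $(1-\eta)$-Lipschitz, and let
\[
Y'=\psi(\beta)-\psi(\alpha),\qquad Z'=\chi(\beta)-\chi(\alpha),
\]
with arbitrary initial values. Then $\mathcal P:=\phi(\beta)+\eps\min\{|Y|,\tau\}+\eps\min\{|Z|,\tau\}$ satisfies
\begin{equation}\label{eq:window}
\frac1{8N\tau}\int_0^{8N\tau}\mathcal P\dd s\ge c\min\Big\{\eps\tau\Big(\frac1N+\eta\Big),\ \eps N\eta\Lambda,\ \frac{\delta\eta\Lambda}\tau\Big\}.
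\end{equation}
\end{lemma}

\begin{proof}
There are $4N$ rest intervals, numbered $0,\dots,4N-1$. Call a time $s$ in the $i$th one \emph{matched} if $(-1)^{i+1}H(\beta(s))\ge2$. Call the interval \emph{bad} if its matched times have measure less than $\tau/2$. On a bad interval, $Y$ is monotone and changes by at least $\tau/2$. Since $Y$ is $6$-Lipschitz, such an interval contributes at least $c\eps\tau^2$ to $\int\mathcal P$.

Let $\mathcal I:=\int_0^{8N\tau}\phi(\beta)$, and let $k$ be the number of bad intervals plus $\lfloor\mathcal I/(c_1\rho^2)\rfloor$. Then $\int\mathcal P\ge c\eps\tau^2k$ and $\int\mathcal P\ge\mathcal I$. Fix a small constant $c_2>0$. If $k>c_2\eta N$, then also $k\ge1$, and \eqref{eq:window} holds by the first term of the minimum. If $\mathcal I>c_2\delta N\eta\Lambda$, it holds by the third term. We may therefore assume that
\[
k\le c_2\eta N\qquad\text{and}\qquad \mathcal I\le c_2\delta N\eta\Lambda .
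\]

Let $E_-$ and $E_+$ be the sets of matched times in the first $N$ and the last $N$ rest intervals. Both have measure at least $N\tau/4$. Let $s\in E_-$ and $s'\in E_+$ lie in the rest intervals $i$ and $j$, so that $j-i\ge2N$. Then $\int_s^{s'}\chi(\alpha)=(j-i)\Lambda_0$.

Choose one matched time in each intermediate rest interval that is not bad. Between matched times in consecutive rest intervals, $\beta$ contains a crossing. At most $\lfloor\mathcal I/(c_1\rho^2)\rfloor$ of these non-overlapping crossings violate the hypothesis of Lemma~\ref{lem:shortcut}. Thus that lemma applies to at least $j-i-2k$ crossings in $[s,s']$, and
\[
(1-\eta)\big(Z(s')-Z(s)\big)\ge(j-i)\eta\Lambda_0-2k\Lambda_0-\frac{C\mathcal I}\delta\ge N\eta\Lambda_0
\]
if $c_2$ is small. It follows that $|Z|\ge N\eta\Lambda_0/2$ on all of $E_-$ or on all of $E_+$. The left side of \eqref{eq:window} is then at least $c\min\{\eps N\eta\Lambda,\eps\tau\}$, which proves the lemma.
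\end{proof}

\subsection{The examples}

\begin{theorem}\label{thm:lower}
For every $m\ge1$ and $\gamma>0$ there are $K,c>0$ with the following property. For all $L\ge2$ and $0<\ell\le L$, there are $f$ and $r$ with $n=3$ that vanish for $|a|\ge1$ and satisfy Assumption~\ref{ass:lip} with $\gamma_0=\gamma/2$, and there is $a\in B$, such that
\[
Q^{L+\ell}(0,a)-Q^L(0,a)\ge\frac{c\,\omega_m(L,\ell)}{\log(2+\ell)} .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: choice of parameters.} We choose a track, $\tau\ge\Lambda$ and $N$ such that $\eps\tau^2\le C\rho^2$, $\eps N\tau\le C$, and the minimum in \eqref{eq:window} is at least $c\,\omega_m(L,\ell)/\log(2+\ell)$.

For $m=1$ take the segment, with $\delta=\rho=1$, and
\[
\tau:=6\min\big\{\eps^{-1/2},\max\{1,(\eta/\eps^2)^{1/3}\}\big\},\qquad N:=\lceil(\eps\tau)^{-1}\rceil .
\]
The minimum is comparable to $\min\{\eps^2\tau^2+\eps\tau\eta,\ \eta/\tau\}$. This is comparable to $\eta$ for $\eta\le\eps^2$, to $(\eta\eps)^{2/3}$ for $\eps^2\le\eta\le\sqrt\eps$, and to $\eta\sqrt\eps$ for $\eta\ge\sqrt\eps$. In each case it is comparable to $\omega_1(L,\ell)$.

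Let $m\ge2$, and choose $j$ with $3^{-j}\asymp\sqrt\mu$. If $\ell\le1$, use Lemma~\ref{lem:tracks}(b). If $\ell>1$, use Lemma~\ref{lem:tracks}(a) with $3^k\asymp\sqrt\ell$. Since $\ell=\eta/\eps$, in both cases
\[
\rho\asymp\frac{\sqrt\mu}{\log(2+\ell)},\qquad \Lambda\asymp\frac\rho{\sqrt\eps},\qquad \delta\eta\ge c\min\{\eta,\rho\sqrt{\eta\eps}\}.
\]
Take $\tau:=\Lambda$ and $N:=\lceil\min\{\eta^{-1/2},(\eps\tau)^{-1}\}\rceil$. All three terms in \eqref{eq:window} are then at least $c\min\{\eta,\rho\sqrt{\eta\eps}\}$, which suffices by \eqref{eq:omega2}.

\emph{Step 2: a tracking problem.} Let $a^*(t):=\alpha(t/\eps)$, so that $a^*\in\mathcal A^{L+\ell}$. Put
\[
f_0(a):=(1,\psi(a),\chi(a)),\qquad x^*(t):=\int_0^{t_+}f_0(a^*(u))\dd u,
\]
\begin{equation}\label{eq:r0}
r_0(x,a):=-\phi(a)-\sum_{i=2,3}\min\{|x_i-x_i^*(x_1)|,\ \eps\tau\}.
\end{equation}
The functions $f_0$ and $r_0$ are bounded by $C$ and are $C$-Lipschitz. Let $J_0$ denote the total reward for these data, starting from $x=0$. Then $J_0(a^*)=0$.

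If $b\in\mathcal A^L$ and $\beta(s)=b(\eps s)$, then $-r_0$ along the trajectory of $b$ is the function $\mathcal P$ of Lemma~\ref{lem:window}. We apply that lemma on consecutive time windows of length $8\eps N\tau\le C$, and obtain
\begin{equation}\label{eq:J0}
J_0(b)\le-\frac{c\,\omega_m(L,\ell)}{\log(2+\ell)}\qquad\text{for all } b\in\mathcal A^L .
\end{equation}

\emph{Step 3: cutoff and rescaling.} Let $\zeta(a):=\min\{1,(C_*+1-|a|)_+\}$, $f:=\zeta f_0$ and $r:=\zeta(C_1+r_0)$. For a control $b$, let $y$ and $y^0$ be its trajectories from $0$ under $f$ and $f_0$. Then
\[
|y(t)-y^0(t)|\le C\int_0^t(1-\zeta(b)),\qquad r(y,b)\le C_1+r_0(y^0,b)+C|y-y^0|-(C_1-C)(1-\zeta(b)),
\]
with $C$ independent of $C_1$. If $C_1$ is large, integration against $e^{-\gamma t}$ gives $J(0,b)\le C_1/\gamma+J_0(b)$. Equality holds when $|b|\le C_*$, and in particular for $b=a^*$. By \eqref{eq:J0}, the asserted lower bound holds for $(f,r)$ at $a=\Gamma(0)$.

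These data vanish for $|a|\ge C_2:=C_*+1$. We perform the construction for $(C_2L,C_2\ell)$ and divide the action variable by $C_2$. The new data vanish for $|a|\ge1$, and the lower bound changes only by a constant factor. Finally, multiplying the state variable by a small constant gives $\|f\|_{\mathrm{Lip}}\le\gamma/2$ and does not change the values at $x=0$.
\end{proof}

Adding state variables that play no role gives the same result for every $n\ge3$. For $\ell\le L^{-1/m}$ we have $\omega_m(L,\ell)=\ell/L$, so \eqref{eq:CK} is optimal up to a constant in this range.

The data in Theorem~\ref{thm:lower} depend on $L$. For fixed $\ell$, this dependence can be removed at an arbitrarily small loss.

\begin{cor}\label{cor:single}
Let $m\ge1$, $\gamma>0$ and $\ell>0$, and let $\theta_m$ be as in \eqref{eq:theta}. Let $\nu(L)>0$ tend to $0$ as $L\to\infty$. There are $f$ and $r$ with $n=3$ satisfying Assumptions~\ref{ass:lip} and~\ref{ass:clip} with $A=B$, a point $a\in B$, and a sequence $L_j\to\infty$, such that
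\[
Q^{L_j+\ell}(0,a)-Q^{L_j}(0,a)\ge\nu(L_j)\,L_j^{-\theta_m}\qquad\text{for all } j .
\]
\end{cor}

\begin{proof}
In this proof constants may depend on $\ell$, so $\omega_m(L,\ell)\asymp L^{-\theta_m}$. Step~3 above only changes $\ell$ and $\nu$. It therefore suffices to construct data $(f_0,r_0)$ for which the gain is realized by controls bounded by $C_*$.

Let $L_0<L_1<\cdots$ be chosen below. Mark with the index $j$ the objects of Steps~1 and~2 for the pair $(L_j,\ell)$. Since $\ell$ is fixed, $H$ and $f_0$ do not depend on $j$. Fix a large constant $T_1$, and put
\[
I_j:=[2jT_1,(2j+1)T_1],\qquad \zeta_j(t):=\min\{1,\dist(t,\R\setminus I_j)\}.
\]
Let $a^*(t):=a_j^*(t)$ on $I_j$, and interpolate linearly between these intervals. For large $T_1$ the interpolation has speed at most $1$. Define $x^*$ from this control as in Step~2. Let $r_j$ be given by \eqref{eq:r0} with this $x^*$ and with $\phi_j,\eps_j,\tau_j$, and take as the reward
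\[
\sum_j\zeta_j(x_1)\,r_j(x,a).
\]
It is nonpositive, bounded and Lipschitz.

For large $T_1$, the set $\{\zeta_j=1\}$ contains whole windows of the $j$th construction with total length at least $1$. Lemma~\ref{lem:window} allows arbitrary initial errors. Hence every control in $\mathcal A^{L_j}$ has total reward at most $-c\,e^{-2\gamma jT_1}L_j^{-\theta_m}$.

On the other hand, the control that follows $a^*$ to the end of $I_j$ and then stays constant belongs to $\mathcal A^{L_j+\ell}$. Its total reward is at least $-\gamma^{-1}\sup_{i>j}e_i$, where $e_i:=\rho_i+2\eps_i\tau_i$. For $m=1$ we may omit $\rho_i$, because $\phi_i=0$ on $[-3,3]$. In both cases $e_i\to0$ as $L_i\to\infty$.

We now choose the $L_j$ successively, so large that $c\,e^{-2\gamma jT_1}\ge2\nu(L_j)$ and that $e_j\le\gamma\,\nu(L_i)L_i^{-\theta_m}$ for all $i<j$. The conclusion follows.
\end{proof}

\section{Discussions}\label{sec:disc}
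Under Assumptions~\ref{ass:lip} and~\ref{ass:clip}, Theorem~\ref{thm:upper} with $\ell=L$ shows that the unit increments $Q^{L'+1}-Q^{L'}$ with $L'\in[L,2L]$ are on average at most $L^{-3/2}$, up to logarithms. By Corollary~\ref{cor:single}, individual increments can be larger than this by a power of $L$, infinitely often and at one initial condition. In particular, the increments of the exact value function need not eventually decrease with $L$. The learned increments in~\cite[Table~1]{CK} also fluctuate, but we do not claim that this has the same cause.

The upper and lower bounds differ by logarithmic factors, and we have not determined the correct ones. We also do not know whether the exponents improve for $n\le2$. Finally, the examples use the full Lipschitz class, and it remains open how the modulus changes when the second derivatives of $f$ and $r$ are uniformly bounded.

\section{Appendix}
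\subsection{Proof of Lemma~\ref{lem:BG}}
We use the Shapley--Folkman lemma~\cite{Starr}: every point of a finite sum $\sum_j\conv Z_j$ in $\R^k$ can be written as $\sum_jy_j$ with $y_j\in\conv Z_j$ for all $j$, and with $y_j\in Z_j$ for all but at most $k$ indices.

At stage $N$ we maintain points $y_j\in\conv Z_j$, $j\le N$, with $\sum_{j\le N}y_j=\sum_{j\le N}\bar z_j$. All but at most $k$ of them are \emph{fixed}, meaning that they lie in $Z_j$ and are never changed again. To pass to stage $N+1$, add $y_{N+1}=\bar z_{N+1}$, apply the Shapley--Folkman lemma to the sum of the points that are not fixed, and fix those that now lie in their sets.

Let $z_j$ be the final value of $y_j$ if it is ever fixed, and an arbitrary point of $Z_j$ otherwise. For each $N$, the points $z_j$ with $j\le N$ differ from the points $y_j$ of stage $N$ for at most $k$ indices. Each difference has norm at most $1$, which proves the lemma. \qed

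\end{document}
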